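\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{claim}{Claim K}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newcommand{\dn}[1]{^{\downarrow #1}}
\newcommand{\indep}{\mathrel{\bot}}

\title{On the Intersection Property in Dempster-Shafer Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of K{\l}opotek \cite{Klopotek} asserts that conditional
independence for a proper belief function has the intersection property
whenever every singleton has non-zero commonality. That assertion is false,
so it has no proof at full strength, simple or otherwise. Three binary
variables and four focal sets suffice for a counterexample. We give a short
proof of a corrected theorem, whose hypothesis is a connectivity condition on
the sets of non-zero marginal commonality, and we show that no weaker
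condition on these sets is sufficient. The corrected theorem covers both
classes that motivated the original one: Shenoy's positive belief functions,
and probabilistic belief functions in which every singleton is focal.
\end{abstract}

\section{Introduction}

Graphical reasoning about conditional independence rests on the five graphoid
axioms of Pearl and Paz \cite{Pearl}. For the Dempster-Shafer theory (DST),
Shenoy \cite{Shenoy} established four of them in general. He obtained the
fifth, intersection, for commonality functions that vanish nowhere. This
leaves out probability distributions regarded as belief functions, since their
commonality is zero on every set with more than one element. In order to
include them, K{\l}opotek \cite{Klopotek} proposed to require non-zero
commonality on singletons only, a property he called diversity.

The aim behind this paper was a simpler proof of his theorem. The aim cannot be
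met as it stands, because diversity does not imply intersection
(Theorem~\ref{counter}). We know of no earlier correction. We therefore
determine which hypothesis should replace diversity, and give a short proof
under that hypothesis (Theorems~\ref{main} and~\ref{sharp}).

Section 2 fixes the notation. Section 3 presents the definitions of Shenoy and
K{\l}opotek, and Section 4 the earlier criteria on which ours is modelled.
Section 5 contains the counterexample, the corrected theorem and its converse.
Section 6 locates the gap in the original argument. The proofs rely on no
result from the literature.

\section{Basic Definitions of DST}

Let $V$ be a finite set of variables with finite non-empty domains. For
$t\subseteq V$, the frame $\Xi_t$ is the product of the domains of the
variables in $t$; the frame $\Xi_\emptyset$ has one point. The letters
$p,q,r,s$ denote pairwise disjoint sets of variables, and $pq$ abbreviates
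$p\cup q$. Projection of points and sets onto $\Xi_t$ is written $\dn{t}$.
The join of $F\subseteq\Xi_t$ and $G\subseteq\Xi_u$ is
\[
F\bowtie G=\{\xi\in\Xi_{t\cup u}:\ \xi\dn{t}\in F,\ \xi\dn{u}\in G\}.
\]
A point of $F$ extends to a point of the join exactly when it agrees on
$t\cap u$ with a point of $G$. Thus
\begin{equation}\label{join}
(F\bowtie G)\dn{t}=F\bowtie G\dn{t\cap u}.
\end{equation}
In particular, if $F$ and $G$ have the same projection onto $t\cap u$, their
join projects back onto $F$ and onto $G$.

\begin{df}
A \emph{proper belief function} $Bel$ on $t$ is given by masses $m(F)\ge0$,
with sum $1$, on the non-empty sets $F\subseteq\Xi_t$. A set of positive mass
is \emph{focal}. The \emph{commonality} of a non-empty set $A$ is
$Q(A)=\sum_{F\supseteq A}m(F)$. In a \emph{pseudo-belief function} the masses
may be negative, subject to $Q\ge0$ and $\sum_F|m(F)|=1$.
\end{df}

By a \emph{function on $t$} we mean a real function on the non-empty subsets of
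$\Xi_t$. A function $f$ on $t$ is regarded as a function on any larger set of
variables through $A\mapsto f(A\dn{t})$. For commonalities this is vacuous
extension.

Let $e_F(A)$ be $1$ if $A\subseteq F$ and $0$ otherwise, so that
$e_\emptyset=0$. By triangularity, the $e_F$ with $F\neq\emptyset$ form a
basis of the functions on $t$, and $Q=\sum_F m(F)e_F$. Hence every non-zero
function $f\ge0$ is a positive multiple of the commonality of a pseudo-belief
function. \emph{Marginalization} to $u\subseteq t$ is the linear map
$f\mapsto f\dn{u}$ that sends $e_F$ to $e_{F\dn{u}}$. \emph{Dempster's rule}
$\oplus$ assigns the product of the masses of $F$ and $G$ to $F\bowtie G$,
discards the empty set and normalizes. Since $e_Fe_G=e_{F\bowtie G}$, it
multiplies commonalities, up to a positive constant.

The next lemma is the distributive law of Shenoy and Shafer \cite{SS}.

\begin{lemma}\label{distr}
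If $f$ is a function on $t$ and $g$ a function on $u$, then
$(fg)\dn{t}=f\cdot g\dn{t\cap u}$.
\end{lemma}
\begin{proof}
Both sides are bilinear, and for $f=e_F$, $g=e_G$ they agree by (\ref{join}).
\end{proof}

From now on $Bel$ is a proper belief function on $V$, and $Q_t=Q\dn{t}$ is the
commonality of its marginal $Bel\dn{t}$. As $A\subseteq F$ implies
$A\dn{u}\subseteq F\dn{u}$, we have
\begin{equation}\label{mono}
0\le Q_t(A)\le Q_u(A\dn{u})\qquad(u\subseteq t).
\end{equation}

\section{Shenoy's and K{\l}opotek's Notions of Independence}

Shenoy \cite{Shenoy} defines independence by factorization: $q\indep r\mid p$
means that $Q_{pqr}$ is the product of a non-negative function on $pq$ and a
non-negative function on $pr$.

K{\l}opotek \cite{Klopotek} works with conditionals. An
\emph{(anti)conditional} of $Bel\dn{t}$ given $u\subseteq t$ is any
pseudo-belief function $Bel'$ on $t$ with $Bel\dn{t}=Bel\dn{u}\oplus Bel'$.

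\begin{df}[\cite{Klopotek}]
A belief function is \emph{diverse} if every singleton has non-zero
commonality. The sets $q,r$ are \emph{intrinsically independent} given $p$ if
$Bel\dn{pqr}$ is diverse and
\begin{itemize}
\item[$(*)$] some conditional of $Bel\dn{pr}$ given $p$ is, after vacuous
extension, a conditional of $Bel\dn{pqr}$ given $pq$.
\end{itemize}
\end{df}

His main theorem, the last one in Section 5 of \cite{Klopotek}, is the
following statement.

\begin{claim}
Let $Bel$ be a proper belief function on $pqrs$. Suppose that $q,s$ are
intrinsically independent given $pr$, and that $r,s$ are intrinsically
independent given $pq$. Then $qr$ and $s$ are intrinsically independent
given~$p$.
\end{claim}

Apart from diversity, the two notions agree. This is in substance Lemma 3.1 of
\cite{Shenoy} together with the preparatory theorems of \cite{Klopotek}. We
include a direct proof.

\begin{lemma}\label{equiv}
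The following conditions are equivalent.
\begin{itemize}
\item[(a)] $Q_{pqr}=\alpha\beta$ for real functions $\alpha$ on $pq$ and
$\beta$ on $pr$.
\item[(b)] Where its denominator is non-zero, the ratio
$Q_{pqr}(A)/Q_{pq}(A\dn{pq})$ depends only on $A\dn{pr}$.
\item[(c)] Condition $(*)$ holds.
\item[(d)] $q\indep r\mid p$.
\end{itemize}
\end{lemma}
\begin{proof}
Assume (a). Lemma~\ref{distr} gives $Q_{pq}=\alpha\beta\dn{p}$, so the ratio
equals $\beta/\beta\dn{p}$ wherever it is defined. This is (b).

Assume (b). Write the ratio as $f(A\dn{pr})$, with $f=0$ at arguments that do
not occur. Then $f\ge0$, and by (\ref{mono}) the equation $Q_{pqr}=Q_{pq}f$
holds also where $Q_{pq}$ vanishes. Lemma~\ref{distr} gives $Q_{pr}=Q_pf$.
Hence $f$, normalized, is the conditional required in (c).

The implications (c)$\Rightarrow$(d)$\Rightarrow$(a) are immediate.
\end{proof}

\section{Wilson's and Peters' Connectivity Criteria}

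For discrete probability, intersection holds if, for each value of $p$, any two
possible values of $(q,r)$ can be connected through possible values by changing
$q$ or $r$ alone at each step. Boege \cite{Boege} surveys the history of this
criterion, which goes back to Dawid and to G\'acs and K\"orner; Fink
\cite{Fink} gives its algebraic form. Wilson \cite[Proposition 1]{Wilson}
proves it for a general class of conditional measures on configurations.
Peters \cite{Peters} shows, for continuous densities, that a condition of this
kind is also necessary if intersection is to hold for every choice of the
remaining variable.

Theorems~\ref{main} and~\ref{sharp} follow this pattern. The difference is that
commonality is a function of sets of configurations, and such a set is not
determined by its projections. A path in the marginal frame must therefore be
lifted to the full frame, and the end of the lifted path must be controlled.
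For the converse, the masses must be kept non-negative. The use of paths of
sets comes from the argument in \cite{Klopotek}. The hypothesis of
Theorem~\ref{graphoid} adapts the safe symbol of the Hammersley-Clifford
theorem (see \cite{Chandgotia}). For other approaches to independence in DST,
which are not used here, see \cite{BSM,Vejnarova}.

\section{Main Result}

We start with the counterexample. It modifies the classical example $X=Y=Z$ by
choosing at random, for each of the pairs $X,Y$ and $Y,Z$, whether the two
variables are equal or opposite.

\begin{theorem}\label{counter}
Claim K is false. It remains false if every singleton is required to be focal
and the conditionals in its premises are required to be proper.
\end{theorem}
\begin{proof}
Let $X,Y,Z$ take values in $\{0,1\}$, and let $0<\lambda\le1$. The first row of
the table defines $Bel$, which is symmetric in the three variables. The other
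rows give its marginals.
\begin{center}\small
\begin{tabular}{l|l|c|c}
Variables & Two-element focal sets & Mass of each & Mass of each singleton\\
\hline
all three & $\{000,111\}$, $\{001,110\}$, & $\lambda/4$ & $(1-\lambda)/8$\\
          & $\{010,101\}$, $\{011,100\}$ & &\\
\hline
any two & $\{00,11\}$, $\{01,10\}$ & $\lambda/2$ & $(1-\lambda)/4$\\
\hline
any one & $\{0,1\}$ & $\lambda$ & $(1-\lambda)/2$
\end{tabular}
\end{center}
Every point lies in a focal set, so $Bel$ is diverse. For $\lambda=1$ there are
just four focal sets, and for $\lambda<1$ every singleton is focal.

Let $Bel'$ be the proper belief function on $YZ$ with mass $1/2$ on each of
$\{00,11\}$ and $\{01,10\}$. Combination with $Bel'$ appends to the points of a
focal set either the coordinate $z=y$ or the coordinate $z=1-y$, and gives each
outcome half of the mass. The table therefore shows that
\[
Bel\dn{YZ}=Bel\dn{Y}\oplus Bel',\qquad Bel=Bel\dn{XY}\oplus Bel'.
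\]
So $X,Z$ are intrinsically independent given $Y$. By symmetry, $Y,Z$ are
intrinsically independent given $X$.

Claim K, with $p=\emptyset$, $q=\{X\}$, $r=\{Y\}$, $s=\{Z\}$, would now give
$Q(A)=\alpha(A\dn{XY})\beta(A\dn{Z})$ for some $\alpha,\beta$. From
$Q(\{000\})>0$ we get $\alpha(\{00\})\ne0$. From $Q(\{000,111\})>0$ we get
$\beta(\{0,1\})\ne0$. Hence
\[
Q(\{000,001\})=\alpha(\{00\})\,\beta(\{0,1\})\neq0 .
\]
But no focal set contains $\{000,001\}$, a contradiction.
\end{proof}

To correct the statement, consider the \emph{support}
\[
K=\{B\subseteq\Xi_{pqr}:\ B\ne\emptyset,\ Q_{pqr}(B)>0\}
\]
of $Q_{pqr}$. It consists of the non-empty subsets of the focal sets of
$Bel\dn{pqr}$. It is thus \emph{hereditary}: it contains every non-empty subset
of each of its members.

\begin{df}
Two subsets of $\Xi_{pqr}$ are \emph{neighbours} if they have the same
projection onto $pq$ or the same projection onto $pr$. A family $K$ is
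\emph{linked} (for $q,r$ given $p$) if any two of its members with the same
projection onto $p$ are joined by a chain of neighbours within $K$.
\end{df}

We study the intersection property
\begin{equation}\label{int}
q\indep s\mid pr\quad\text{and}\quad r\indep s\mid pq
\quad\Longrightarrow\quad qr\indep s\mid p .
\end{equation}
All three statements concern the same ratio
\[
\rho(A)=\frac{Q_{pqrs}(A)}{Q_{pqr}(A\dn{pqr})},
\qquad A\subseteq\Xi_{pqrs},\quad A\dn{pqr}\in K .
\]
By Lemma~\ref{equiv}, the premises say that $\rho(A)$ is determined by
$A\dn{prs}$ and also by $A\dn{pqs}$. The conclusion says that it is determined
by $A\dn{ps}$.

\begin{theorem}\label{main}
If the support $K$ of $Q_{pqr}$ is linked, then (\ref{int}) holds. In
particular, Claim K is true when $K$ is linked.
\end{theorem}
\begin{proof}
Assume the premises. Let $A\dn{pqr}=B\in K$, and let $B'\in K$ be a neighbour
of $B$, say with the same projection onto $pr$. By (\ref{join}), the set
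$A'=B'\bowtie A\dn{prs}$ projects onto $B'$ and onto $A\dn{prs}$. So it has the
same value of $\rho$ as $A$, and the same projection onto $ps$. The case of
$pq$ is symmetric. We can therefore move $A\dn{pqr}$ along any chain in $K$
without changing $\rho(A)$ or $A\dn{ps}$.

Now let $A_1,A_2$ lie in the domain of $\rho$ and have the same projection $E$
onto $ps$. Choose $B_0\subseteq A_1\dn{pqr}$ with exactly one point above each
point of $E\dn{p}$. Then $B_0\in K$ by heredity. Since $K$ is linked, both
$A_1$ and $A_2$ can be moved to sets that project onto $B_0$ and onto $E$.
There is only one such set, because within $B_0$ the $p$-coordinate determines
the $q$- and $r$-coordinates. Hence $\rho(A_1)=\rho(A_2)$.
\end{proof}

No weaker condition on $K$ suffices, even for diverse belief functions.

\begin{theorem}\label{sharp}
Let $K$ be a hereditary family of non-empty subsets of $\Xi_{pqr}$ that is not
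linked, and let $n=|\Xi_s|\ge2$. Then (\ref{int}) fails for some proper belief
function on $pqrs$ for which $Q_{pqr}$ has support $K$. If $K$ contains all
singletons, this belief function can be chosen with every singleton focal.
\end{theorem}
\begin{proof}
Choose $B_1,B_2\in K$ that have the same projection $C$ onto $p$ and are not
joined by a chain. Let $D$ consist of the members of $K$ joined to $B_1$. Then
$D\subseteq K_C=\{B\in K: B\dn{p}=C\}$. Let $M$ be the commonality function of
the uniform masses $1/|K|$ on $K$; its support is $K$. Define $d$ on $K_C$ by
the triangular system
\[
\sum_{T\in K_C,\ T\supseteq B}d(T)=
\begin{cases}M(B),&B\in D,\\ 0,&B\in K_C\setminus D,\end{cases}
\]
and put $d=0$ on $K\setminus K_C$. Choose $w\in\Xi_s$ and
$\chi:\Xi_s\to\mathbb R$ with sum $0$ and $\chi(w)=1$. For a map $\varphi$ into
$\Xi_s$ whose domain contains $C$, write
$\chi_C(\varphi)=\prod_{x\in C}\chi(\varphi(x))$.

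For each $T\in K$ and each map $\varphi:\Xi_p\to\Xi_s$, give the set
$T\bowtie\operatorname{graph}\varphi$ the mass
\[
n^{-|\Xi_p|}\Bigl(\frac1{|K|}+\varepsilon\, d(T)\,\chi_C(\varphi)\Bigr),
\]
adding the masses when sets coincide. Take $\varepsilon>0$ so small that all
these numbers are positive. For fixed $T$ they sum to $1/|K|$, and the
corresponding sets project onto $T$. We thus obtain a proper belief function
with $Q_{pqr}=M$. If $K$ contains all singletons, every singleton of
$\Xi_{pqrs}$ is focal.

Let $A\dn{pqr}=B\in K$. If $A\dn{ps}$ is not the graph of a map
$\psi:A\dn{p}\to\Xi_s$, then $\rho(A)=0$. If it is, then
$A\subseteq T\bowtie\operatorname{graph}\varphi$ means that $B\subseteq T$ and
$\varphi$ extends $\psi$. Hence
\[
Q(A)=n^{-|A\dn{p}|}M(B)+\varepsilon
\Bigl(\sum_{T\in K,\ T\supseteq B}d(T)\Bigr)
\Bigl(n^{-|\Xi_p|}\sum_{\varphi\text{ extends }\psi}\chi_C(\varphi)\Bigr).
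\]
The first bracket vanishes unless $A\dn{p}\subseteq C$. The second vanishes
unless $C\subseteq A\dn{p}$, because $\chi$ has sum $0$. For $A\dn{p}=C$, the
first is given by the system defining $d$ and the second is
$n^{-|C|}\chi_C(\psi)$. So
\[
\rho(A)=\begin{cases}
n^{-|C|}\bigl(1+\varepsilon\chi_C(\psi)\bigr),&B\in D,\\
n^{-|A\dn{p}|},&B\notin D.
\end{cases}
\]
In every case $\rho(A)$ depends only on $A\dn{ps}$ and on whether $B\in D$.
The latter is determined by $B\dn{pr}$, and also by $B\dn{pq}$, so both
premises of (\ref{int}) hold. But $B_1\times\{w\}$ and $B_2\times\{w\}$ have
the same projection onto $ps$, and their values of $\rho$ are
$n^{-|C|}(1+\varepsilon)$ and $n^{-|C|}$. The conclusion of (\ref{int}) fails.
\end{proof}

Finally, here is an easily checked hypothesis that gives all the graphoid
axioms at once.

\begin{df}
A point $\omega\in\Xi_V$ is \emph{safe} if, whenever $Q(A)>0$ and $X\in V$,
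replacing the $X$-coordinate of every point of $A$ by that of $\omega$ yields
a set of positive commonality.
\end{df}

\begin{theorem}\label{graphoid}
If $Bel$ has a safe point, then $\indep$ is a graphoid. If $Bel$ is also
diverse, then so is intrinsic independence. Both hypotheses hold if $Q(A)>0$
for all $A$ with $1\le|A|\le k$, where $k$ is the largest size of a focal set.
In particular they hold if $m(\Xi_V)>0$, and they hold if the focal sets are
exactly the singletons of $\Xi_V$.
\end{theorem}
\begin{proof}
The first four axioms need no hypothesis \cite{Shenoy}; we verify them with
Lemma~\ref{equiv}. Symmetry is clear. Suppose $qr\indep s\mid p$, so that
$Q_{pqrs}=\alpha\beta$ with $\alpha$ on $pqr$ and $\beta$ on $ps$. Regarding
$\beta$ as a function on $pqs$ gives $r\indep s\mid pq$ (weak union).
Lemma~\ref{distr} then gives $Q_{pqs}=\alpha\dn{pq}\beta$, so
$q\indep s\mid p$ (decomposition). Conversely, $r\indep s\mid pq$ gives
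$Q_{pqrs}=Q_{pqs}f$ with $f$ on $pqr$, by symmetry and $(*)$. If also
$q\indep s\mid p$, inserting the factorization of $Q_{pqs}$ yields
$qr\indep s\mid p$ (contraction).

For intersection, let $\omega$ be safe. Each $B$ in the support $K$ of
$Q_{pqr}$ is the projection of a set $A$ with $Q(A)>0$. Replacing first the
$q$-coordinates of $A$ and then its $r$-coordinates by those of $\omega$ shows
that
\[
B,\qquad B\dn{pr}\times\{\omega\dn{q}\},\qquad B\dn{p}\times\{\omega\dn{qr}\}
\]
is a chain of neighbours in $K$. Its last member depends only on $B\dn{p}$.
So $K$ is linked, and Theorem~\ref{main} applies.

By (\ref{mono}), diversity passes to marginals. For diverse $Bel$, intrinsic
independence therefore coincides with $\indep$.

Under the condition on $k$, the sets of positive commonality are exactly those
with $1\le|A|\le k$. So $Bel$ is diverse, and every point is safe because
replacing a coordinate cannot increase the size of a set. The two special cases
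are $k=|\Xi_V|$ and $k=1$.
\end{proof}

\section{Discussion}

The argument in \cite{Klopotek} uses paths of subsets of $\Xi_{pqrs}$ in which
each step preserves the projection onto $prs$ or onto $pqs$. It needs to
reroute such paths through sets of positive marginal commonality, and it states
without proof that diversity makes this possible. This is the step that fails.
In the example of Theorem~\ref{counter}, take the path
\[
\{000,111\},\qquad\{000,011\},\qquad\{000,001\}.
\]
The marginal commonality $Q_{XY}$ is positive at both ends and zero in the
middle. No rerouting exists, since $\rho$ would be constant along it, whereas
$\rho$ is $1/2$ at the first set and $0$ at the last.

Diversity does connect the singletons of $\Xi_{pqr}$ that share a
$p$-coordinate, through the steps $(x,y,z)$, $(x,y',z)$, $(x,y',z')$. Under the
premises of Claim K it follows that $\rho(\{(x,y,z)\}\times W)$ depends only on
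$x$ and on the non-empty set $W\subseteq\Xi_s$. So the claimed factorization
does hold on sets of this form. They include all focal sets of a probabilistic
belief function, which explains why that application survives.

The failure is not caused by negative masses or by a liberal notion of
conditional. The function $Bel'$ in Theorem~\ref{counter} is proper and has a
vacuous marginal on $Y$, so it is also an a priori conditional in the sense of
Cano et al.\ \cite{Cano}. Nor does it help to stay close to probability: as
$\lambda\to0$, the counterexamples tend to the uniform distribution.

Theorem~\ref{sharp} concerns the support $K$, and not each belief function with
that support. An individual belief function may satisfy (\ref{int}) although
its $K$ is not linked. For instance, every vacuous extension from $pqr$ to
$pqrs$ satisfies it.

\section{Conclusions}

\begin{enumerate}
\item Non-zero commonality on singletons does not imply intersection. The main
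theorem of \cite{Klopotek} is false as stated.
\item For $|\Xi_s|\ge2$, intersection holds for all proper belief functions
with a given support of $Q_{pqr}$ if and only if that support is linked.
\item A safe point suffices for all five graphoid axioms. This gives one proof
for positive belief functions and for probabilistic belief functions with every
singleton focal.
\end{enumerate}

\end{document}
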